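\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pop}{\beta^{\mathsf{pop}}}
\newcommand{\ols}{\beta^{\mathsf{ols}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of Scaled Least Squares under Dependent Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled least squares (SLS) approximates the minimizer of a generalized linear problem by a multiple of the least squares coefficients. Erdogdu, Bayati and Dicker bounded its bias for sub-Gaussian covariates with constant conditional moments. We remove the conditional moment assumption and find the exact worst-case order of the bias for a typical coefficient vector. For normalized designs in dimension $p$ and losses such as the Poisson loss, the order is $p^{-1/2}$ under sub-Gaussian tails, $p^{-1/4}$ under sub-exponential tails, and $p^{-(q-2)/4}$ under $q\in(2,3]$ moments. The rate $p^{-1/4}$ is attained by the pairwise interactions of independent binary factors, and no sub-Weibull condition weaker than sub-Gaussianity gives $p^{-1/2}$. We also find the sharp dependence on the sub-Gaussian constant, through an optimal inequality for third moment tensors. Finally, we prove that no algorithm with a bounded number of exact gradient evaluations improves on the order $p^{-1/2}$ that SLS attains, even for logistic regression.
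\end{abstract}

\section{Introduction}

A generalized linear problem asks for the minimizer $\pop$ of the population risk
\begin{equation}\label{eq:risk}
R(\beta)=\E\big[\Psi(\ip{x,\beta})-y\ip{x,\beta}\big],\qquad \beta\in\R^p .
\end{equation}
Logistic and Poisson regression are the standard examples. Erdogdu, Bayati and Dicker \cite{EBD} proposed to avoid iterative minimization by computing the ordinary least squares (OLS) coefficients $\ols$ and rescaling them. At the population level, their scaled least squares (SLS) method returns $c\,\ols$, where $c$ solves
\begin{equation}\label{eq:sls}
c\,\E\,\Psi''(c\ip{x,\ols})=1 .
\end{equation}

The method rests on \cite[Theorem 5.1]{EBD}, which places $\ols$ within $O(1/p)$ of a multiple of $\pop$ in the sup norm, and hence within $O(p^{-1/2})$ in the Euclidean norm. That theorem assumes a sub-Gaussian design and a well-spread $\pop$. It also assumes that each whitened covariate has constant conditional mean and variance given the rest of the linear predictor. This holds for independent covariates, but it can fail once a model has interaction terms.

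The error in question is a bias, so more data do not reduce it. We ask how large it is under arbitrary dependence, and whether a few further passes over the data can reduce its order. Our results are the following.
\begin{enumerate}
\item The conditional moment assumption cannot simply be deleted. For a sub-Gaussian design that models a randomized trial, the bias is of constant order at a perfectly spread $\pop$. For a typical $\pop$, its sup norm is of order at least $p^{-1/2}$.
\item For a typical $\pop$, we determine the worst-case Euclidean bias up to constants in each tail class of Table~\ref{tab:rates}.
\item For designs with sub-Gaussian constant $\kappa$ and $\Var(\|x\|_2^2/p)\le s^2$, we show that the worst-case bias is of order
\[
s+\kappa\sqrt{\log(\kappa)/p}.
\]
The upper bound uses the inequality $\|\E x^{\otimes3}\|_F^2\lesssim \kappa^2\log(\kappa)\,p$, which is sharp in both $\kappa$ and $p$.
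\item For every fixed $k$, we show that any algorithm using $k$ exact gradients has error of order at least $p^{-1/2}$ on some design with $\kappa=2$ and $s=3/\sqrt p$. SLS therefore has the optimal order among all such algorithms.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:identity} gives an exact formula for the bias, and Section~\ref{sec:designs} constructs the extremal designs. The rates are stated in Section~\ref{sec:theory} and the algorithmic lower bound in Section~\ref{sec:passes}. Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the Appendix.

\subsection{Related work}

Exact proportionality is due to Brillinger \cite{Bri} for Gaussian designs, and to Li and Duan \cite{LD} for designs with linear conditional means. Approximate versions for independent covariates appear in \cite{ALPV,GW}.

The idea of treating dependent designs by averaging over the direction of the coefficients is due to Hall and Li \cite{HL}, following the work of Diaconis and Freedman \cite{DF} on typical projections. Steinberger and Leeb \cite{SL} gave explicit bounds for designs with a density and nearly Gaussian Gram moments. They control the whole conditional mean, which is more than we need, with exponents of at most $1/6$, and they leave tightness open. For the distribution of a typical projection, fast rates are known when quadratic forms concentrate or a Poincar\'e inequality holds \cite{BCG}, and sharp rates are known in the log-concave case \cite{Hu,Kla}. Sub-Gaussian designs need not have any of these properties.

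The quantity $\|\E x^{\otimes 3}\|_F^2$ is Mardia's skewness \cite{Mar}. A recent theorem of Chen and Sanz-Alonso \cite[Theorem 2.3]{CS}, which builds on Gaussian convex domination \cite{vH}, implies that it is $O(\kappa^6p)$. The linear order in $p$ for bounded $\kappa$ is thus theirs. We obtain the optimal factor $\kappa^2\log\kappa$ by a different argument, which uses Eldan's decomposition \cite{Eld} in the form given by El Alaoui and Montanari \cite{EM}.

Our examples use Bourgain's $\Lambda(q)$ sets \cite{Bou} and the cubic statistic that separates Wishart from Gaussian matrices \cite{BDER}. Gradient lower bounds for logistic regression are known for adversarial datasets \cite{OS}. Ours concerns isotropic sub-Gaussian designs and coefficients drawn independently of the design. Its last step borrows the conditioning method for matrix-vector queries from \cite{SER,BHSW}.

\section{Preliminaries and notation}\label{sec:prelim}

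A \emph{design} is a random vector $x\in\R^p$, $p\ge4$, with $\E x=0$ and $\E xx^T=I$. General covariances reduce to this case by whitening. We often use Bessel's inequality $\|\E[xZ]\|_2\le\|Z\|_{L^2}$ for scalar $Z$. With $x'$ an independent copy of $x$, let
\[
\mu_j=\E\ip{x,x'}^j=\|\E x^{\otimes j}\|_F^2 .
\]
Then $\mu_1=0$, $\mu_2=p$ and $\mu_4\ge p^2$.

A design is \emph{normalized} if $\|x\|_2^2=p$ almost surely. We use three classes.
\begin{itemize}
\item $\mathcal L_q$, for $q>2$: normalized designs with $\|\ip{x,v}\|_{L^q}\le K$ for all unit $v$.
\item $\mathcal E_\alpha$, for $1\le\alpha\le2$: normalized designs with $\|\ip{x,v}\|_{L^q}\le Kq^{1/\alpha}$ for all $q\ge2$ and all unit $v$. These are sub-exponential for $\alpha=1$ and sub-Gaussian for $\alpha=2$.
\item $\mathcal S(\kappa,s)$, for $\kappa\ge2$ and $s\ge0$: designs with $\Var(\|x\|_2^2/p)\le s^2$ and
\begin{equation}\label{eq:sg}
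\E e^{\ip{v,x}}\le e^{\kappa^2\|v\|_2^2/2}\quad\text{for all }v\in\R^p.
\end{equation}
\end{itemize}
Here $K$ is a fixed constant, large enough in terms of the index of the class.

We assume that $\Psi\in C^2$ and $0<\Psi''(z)\le Le^{L|z|}$ for some $L$. The loss is \emph{regular} if $\Psi''$ is bounded and Lipschitz, as in the analysis of SLS in \cite{EBD}. Fix $\tau>0$ and write $\pop=\tau\theta$ with $\|\theta\|_2=1$. Put $f(z)=\Psi'(\tau z)-\Psi'(0)$. Whatever the law of the response, the equation $\nabla R(\pop)=0$ gives
\[
\ols=\E[xy]=\E[xf(\ip{x,\theta})].
\]
Every $\theta$ arises from some response, for instance from the well-specified model. With $P_\theta=I-\theta\theta^T$, define
\[
\Delta(\theta)=\min_{c}\|\ols-c\pop\|_2=\|P_\theta\ols\|_2,\qquad
\gap(x)=\big(\E_\theta\Delta(\theta)^2\big)^{1/2},
\]
where $\theta$ is uniform on the unit sphere. For a regular loss, $\|\ols\|_2\le\tau\sup\Psi''$, and so
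\begin{equation}\label{eq:transfer}
\min_c\|c\,\ols-\pop\|_2=\frac{\tau\Delta(\theta)}{\|\ols\|_2}\ge\frac{\Delta(\theta)}{\sup\Psi''}.
\end{equation}
A lower bound on $\Delta$ then applies to every rule for choosing the scale.

Let $g\sim N(0,1)$, let $\psi(v)=\E\Psi''(\sqrt v g)$, and let $h_j=\E[f(g)\mathrm{He}_j(g)]$ be the Hermite coefficients of $f$. Integration by parts gives
\[
h_1=\tau\psi(\tau^2),\qquad h_2=\tau\E[g\Psi''(\tau g)],\qquad h_3=\tau\E[(g^2-1)\Psi''(\tau g)]=2\tau^3\psi'(\tau^2).
\]
The loss is \emph{skewed} if $h_2\ne0$, and \emph{symmetric} if $f$ is odd and $h_3\neq0$. The Poisson loss has $h_j>0$ for all $j\ge1$. The logistic density is even and strictly decreasing on $(0,\infty)$. Hence the logistic loss is symmetric, while $\Psi(z)=\log(1+e^{z+a})$ is skewed for every offset $a\ne0$.

Unless stated otherwise, constants depend only on $\Psi$, $\tau$, $K$ and the index $q$ or $\alpha$. They never depend on $p$, $\kappa$ or $s$.

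\section{Two moments control the bias of OLS}\label{sec:identity}

Let $Q_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere of $\R^p$, with $Q_k(1)=1$. Its properties are recalled in Lemma~\ref{lem:geg}. Let $\zeta=\sqrt p\,\theta_1$. The weight $W$ below will be used for designs that are not normalized.

\begin{proposition}\label{prop:identity}
Let $u$ be a random unit vector, let $W\ge0$ be an integrable random variable, and let $(u',W')$ be an independent copy of $(u,W)$. Put $J_k=p\,\E[WW'Q_k(\ip{u,u'})]$. Then $J_k\ge0$ and
\[
\E_\theta\big\|P_\theta\,\E\big[W\sqrt p\,u\,f(\sqrt p\ip{u,\theta})\big]\big\|_2^2=\sum_{k\ge1}a_kJ_k .
\]
The weights $a_k\ge0$ depend only on $f$ and $p$. They satisfy $\sum_ka_k\le\E f(\zeta)^2\le C$, and $a_k\to h_{k-1}^2/(k-1)!$ as $p\to\infty$. If $f$ is odd, then $a_k=0$ for odd $k$.
\end{proposition}

\begin{proof}
Let $F'=f$ and expand $F(\sqrt p\,t)=\sum_kc_k\sqrt{N_k}Q_k(t)$, with $N_k$ as in Lemma~\ref{lem:geg}. The spherical gradient of $\theta\mapsto F(\sqrt p\ip{u,\theta})$ is $D_u(\theta)=\sqrt p\,P_\theta u\,f(\sqrt p\ip{u,\theta})$. By Green's formula and Lemma~\ref{lem:geg},
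\[
\E_\theta\ip{D_u,D_{u'}}=p\sum_{k\ge1}a_kQ_k(\ip{u,u'}),\qquad a_k=\frac{k(k+p-2)}{p}c_k^2 .
\]
Taking $u=u'$ gives $\sum_ka_k\le\E f(\zeta)^2$. Multiplying by $WW'$ and taking expectations gives the identity. Formula \eqref{eq:add} shows that $J_k\ge0$.

The variable $\zeta$ satisfies \eqref{eq:sg} with constant $1$ and converges in law to $g$. Hence its orthonormal polynomials converge to the normalized Hermite polynomials, and functions of exponential growth are uniformly integrable. It follows that $\E f(\zeta)^2\le C$ and $c_k\to\E[F(g)\mathrm{He}_k(g)]/\sqrt{k!}=h_{k-1}/\sqrt{k!}$. If $f$ is odd, then $F$ is even and $c_k=0$ for odd $k$.
\end{proof}

\begin{corollary}\label{cor:two}
Every normalized design satisfies
\[
a_4\frac{(\mu_4-3p^2)_+}{p^3}\ \le\ \gap(x)^2-\frac{p+2}{p-1}\,a_3\,\frac{\mu_3}{p^2}\ \le\ C\,\frac{\mu_4}{p^3}.
\]
\end{corollary}

\begin{proof}
Take $W=1$ and $u=x/\sqrt p$. Lemma~\ref{lem:geg} gives $J_1=J_2=0$,
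\[
J_3=\frac{p+2}{p-1}\frac{\mu_3}{p^2},\qquad
J_4=\frac{(p+2)(p+4)}{p^2-1}\Big(\frac{\mu_4}{p^3}-\frac3{p+2}\Big),
\]
and $J_k\le2\mu_4/p^3+7/p\le9\mu_4/p^3$ for all $k\ge4$.
\end{proof}

The inner product $\ip{x,x'}$ is of size $\sqrt p$, so moment bounds alone give only $\mu_3\lesssim p^{3/2}$. For a skewed loss, the rate $p^{-1/2}$ therefore requires cancellation in $\mu_3$.

\section{Extremal designs}\label{sec:designs}

We use five constructions. The symbols $\epsilon,\epsilon_i$ denote independent random signs.
\begin{enumerate}
\item \textbf{Trial.} Let $x=(\epsilon,u,\epsilon u)$, with $u$ uniform on the sphere of radius $\sqrt m$ in $\R^m$. The three parts are a randomized treatment, baseline covariates, and their interactions.
\item \textbf{Interactions.} Let $x=(\epsilon_i\epsilon_j)_{1\le i<j\le m}$.
\item \textbf{Categories.} Let $x$ consist of independent blocks, each uniform on the vertices of a centered regular simplex of radius $\sqrt d$ in $\R^d$, $d\ge2$. These are whitened categorical variables with $d+1$ levels.
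\item \textbf{Subspaces.} Let $1\le\alpha<2$, let $m$ be large, and put $r=\lceil m^{2-2/\alpha}\rceil$. Let $\Pi$ be a uniformly random orthogonal projection of rank $r$ in $\R^m$. In the space of traceless symmetric matrices, let $x$ be the positive multiple of $\Pi-(r/m)I$ of norm $\sqrt p$.
\item \textbf{Fractional factorial.} Let $q>2$, and let $N=2^j$ be the least power of two with $N^{2/q}\ge\ell$. By Lemma~\ref{lem:bourgain}, choose a $\Lambda(q)$ set $A\subset\mathbb F_2^j$ of size $\ell$. Choose $h$ so that $a+b+c=h$ has at least $\ell^3/N$ solutions in $A^3$. With the characters $\chi_a$ evaluated at a uniform point and $u=(\chi_a)_{a\in A}$, let $x=(\epsilon_1u,\ \epsilon_2u,\ \epsilon_1\epsilon_2\chi_hu)$.
\end{enumerate}

\begin{proposition}\label{prop:designs}
These are normalized designs with the following properties.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
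Design & Tails & Moments\\\hline
Trial & \eqref{eq:sg} with $\kappa^2=2$ & $\mu_3=3(p-1)$, \ $\mu_4\ge(6-o(1))p^2$\\
Interactions & $\mathcal E_1$ & $\mu_3\sim(2p)^{3/2}$\\
Categories & \eqref{eq:sg} with $\kappa^2=4d/\log d$ & $\mu_3=(d-1)p$\\
Subspaces & $\mathcal E_\alpha$ & $\mu_3\gtrsim p^{1/2+1/\alpha}$\\
Fractional factorial & $\mathcal L_q$ & $\mu_3\gtrsim p^{3-q/2}$, \ $\mu_4\gtrsim p^{4-q/2}$
\end{tabular}
\end{center}
\end{proposition}

The first two designs already show how the conclusion of \cite[Theorem 5.1]{EBD} breaks down outside its assumptions. Let $\Delta_\infty(\theta)=\min_c\|\ols-c\pop\|_\infty$.

\begin{proposition}\label{prop:examples}
Let the loss be regular and skewed, and let $m\to\infty$.
\begin{enumerate}
\item[(i)] For the trial design, some $\theta\in\{\pm p^{-1/2}\}^p$ has $\Delta_\infty(\theta)\gtrsim1$.
\item[(ii)] For the trial design and uniform $\theta$, we have $\E_\theta\Delta_\infty\asymp p^{-1/2}$ and
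\[
\PP_\theta\big(\ols_1\pop_1<0\big)\longrightarrow\frac1\pi\arctan\frac{|h_2|}{\sqrt2\,h_1}.
\]
\item[(iii)] For the interaction design and uniform $\theta$, we have $p^{1/4}\Delta(\theta)\to2^{1/4}|h_2|$ in probability.
\end{enumerate}
\end{proposition}

Under the conditional moment assumption, the bounds in (i) and (ii) would be $O(1/p)$ and $O(\log(p)/p)$. Without it, OLS gives the treatment coefficient the wrong sign for a fixed fraction of directions. By (iii) and \eqref{eq:transfer}, the bias of SLS in the interaction model exceeds the parametric scale $\sqrt{p/n}$ once the sample size satisfies $n\gg p^{3/2}$.

\section{Theoretical results}\label{sec:theory}

Our first theorem shows that the examples are extremal.

\begin{theorem}\label{thm:rates}
For all large $p$, the supremum of $\gap(x)$ over each class is given, up to constant factors, by Table~\ref{tab:rates}.
\end{theorem}

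\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Class & Skewed loss & Symmetric loss\\\hline
$\mathcal L_q$, $q>2$ & $p^{-(\min\{q,3\}-2)/4}$ & $p^{-(\min\{q,4\}-2)/4}$\\
Sub-exponential, $\mathcal E_1$ & $p^{-1/4}$ & $p^{-1/2}$\\
Sub-Gaussian, $\mathcal E_2$ & $p^{-1/2}$ & $p^{-1/2}$
\end{tabular}
\caption{Worst-case order of $\gap(x)$ over normalized designs.}\label{tab:rates}
\end{table}

For a skewed loss, exponential tails are thus no better than three moments, whereas Gaussian tails square the error. The next theorem treats the sub-Gaussian case without normalization and includes the choice of scale. As in \cite{EBD}, let $c_\Psi=1/\E\Psi''(\ip{x,\pop})$.

\begin{theorem}\label{thm:sg}
Let the loss be regular, and put $\varepsilon=s+\kappa\sqrt{\log(\kappa)/p}$.
\begin{enumerate}
\item[(i)] Every $x\in\mathcal S(\kappa,s)$ has $\gap(x)\le C\varepsilon$. For $t>0$, with probability at least $1-Ce^{-pt^2/C}$ over $\theta$,
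\[
\|\ols-\pop/c_\Psi\|_2\le C(\varepsilon+t).
\]
If $\varepsilon+t\le1/C$, then with the same probability \eqref{eq:sls} has a root $c$ such that $\|c\,\ols-\pop\|_2\le C(\varepsilon+t)$.
\item[(ii)] Suppose that the loss is also skewed, $p$ is large, $\kappa^2\le p/\log p$ and $s\le1$. Then some $x\in\mathcal S(\kappa,s)$ has $\gap(x)\ge\varepsilon/C$.
\end{enumerate}
\end{theorem}

The cancellation needed in part (i) comes from the following inequality. The categorical design shows that it is sharp, including the logarithm.

\begin{theorem}\label{thm:third}
Let $x\in\R^p$ be centered, with $\Cov(x)\preceq I$, and suppose that \eqref{eq:sg} holds with $\kappa\ge2$. Then, for a universal constant $C$,
\[
\|\E x^{\otimes3}\|_F^2\le C\kappa^2\log(\kappa)\,\E\|x\|_2^2 .
\]
\end{theorem}

The proof replaces $x$ by its posterior mean given a noisy observation. This preserves the hypotheses and divides $\E\|x\|_2^2$ by at least four, while changing the third moment by a controlled amount. The sharp dependence on $\kappa$ also gives information between the last two rows of Table~\ref{tab:rates}.

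\begin{corollary}\label{cor:alpha}
For a skewed loss, $1<\alpha<2$ and large $p$,
\[
p^{\frac1{2\alpha}-\frac34}\ \lesssim\ \sup_{x\in\mathcal E_\alpha}\gap(x)\ \lesssim\ p^{-\alpha/4}\sqrt{\log p}.
\]
In particular, the rate $p^{-1/2}$ fails by a power of $p$ for every $\alpha<2$.
\end{corollary}

\section{Further gradient steps do not improve the order}\label{sec:passes}

One might hope to reduce the order of the bias by following SLS with a few gradient or quasi-Newton steps. A \emph{$k$-query algorithm} chooses $k$ points of $\R^p$ adaptively, possibly at random, and then returns an arbitrary vector $\hat\beta$. At each chosen point $\beta$ it receives the exact gradient $\nabla R(\beta)$ and the law of $\ip{x,\beta}$. It knows $\Psi$, $\tau$ and the covariance, and its computation is unrestricted. Population SLS uses two queries: one at $0$, which reveals $\ols=-\nabla R(0)$, and one at $\ols$.

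\begin{theorem}\label{thm:passes}
Suppose that $h_3\ne0$, as for the logistic and Poisson losses. For each $k\ge1$ there is $c_k>0$ such that the following holds for every sufficiently large multiple $p$ of $2k+4$. For every $k$-query algorithm there is a design $x\in\mathcal S(2,3/\sqrt p)$ such that, for $\pop\sim N(0,\tau^2I/p)$,
\[
\PP\big(\|\hat\beta-\pop\|_2\ge c_k\,p^{-1/2}\big)\ge c_k .
\]
\end{theorem}

Here the direction of $\pop$ is uniform and its length tends to $\tau$. The constants in Theorem~\ref{thm:sg}(i) are locally uniform in $\tau$. For the logistic loss, SLS therefore has error $O_P(p^{-1/2})$ throughout this class, and no bounded number of queries achieves $o_P(p^{-1/2})$. The hard designs are mixtures of centered Gaussians with diagonal covariances. They hide a linear system of fixed size in the bias, and each query reveals only one matrix-vector product for that system.

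\section{Discussion}\label{sec:discussion}

For typical coefficients, the Euclidean rate of \cite{EBD} survives arbitrary dependence, provided that the design is sub-Gaussian and $s=O(p^{-1/2})$. The sup-norm rate does not survive, and typical coefficients cannot be replaced by well-spread ones. For skewed losses, neither condition on the design can be dropped.

We leave two questions open. The bounds in Corollary~\ref{cor:alpha} have different exponents for $1<\alpha<2$, and we do not know the true one. Also, Theorem~\ref{thm:passes} concerns a fixed number of queries. It does not give the optimal decay of $c_k$, and it does not cover methods that compute full Hessians.

\appendix
\section{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Conditional expectation preserves the hypotheses. By conditioning on an increasing sequence of finite $\sigma$-fields and passing to the limit in $L^3$, we may assume that $x$ is bounded. Fix $p$ and $\kappa$. Let $B$ be the supremum of $\|\E x^{\otimes3}\|_F/(\E\|x\|_2^2)^{1/2}$ over all bounded nonzero $x$ that satisfy the hypotheses. It is finite, because the ratio is at most $(\E\|x\|_2^4)^{1/2}\le C\kappa^2p$.

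Fix such an $x$, with covariance $\Sigma$, and put $w=\tr\Sigma$. Let $U$ be a symmetric $3$-tensor with $\|U\|_F=1$ and matrix slices $U_1,\dots,U_p$. Write $U[v]=\sum_iv_iU_i$ and $M=\sum_iU_i^2$. By symmetry, $\|U[v]\|_F^2=v^TMv$ and $\tr M=1$.

\emph{Step 1: a noisy observation.} Apply Lemma~\ref{lem:eldan} with $\sigma^2=8\kappa^2$, so that $Y=\sqrt t\,x+\sigma\xi$. Let $\bar x$, $A$ and $T$ be the mean, covariance and third central moment tensor of $x$ given $(Y,t)$. Then
\[
\E A\preceq\Sigma,\qquad \Cov(\bar x)\preceq\Sigma,\qquad \E A^2\preceq\sigma^2\Sigma .
\]
Let $H$ be the relative entropy of the posterior with respect to the prior. The entropy inequality and \eqref{eq:sg} give $\ip{v,\bar x}\le H+\kappa^2\|v\|_2^2/2$ for all $v$. Hence $\|\bar x\|_2^2\le2\kappa^2H$, and $\E\|\bar x\|_2^2\le w/4$. Expanding $x$ about $\bar x$ gives
\begin{equation}\label{eq:split}
\ip{U,\E x^{\otimes3}}=\ip{U,\E\bar x^{\otimes3}}+3\,\E\ip{U[\bar x],A}+\E\ip{U,T}.
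\end{equation}
The vector $\bar x$ is bounded and satisfies the hypotheses, so the first term is at most $B\sqrt w/2$. Since $\E\|U[\bar x]\|_F^2\le1$ and $\E\|A\|_F^2\le\sigma^2w$, the second is at most $3\sigma\sqrt w$.

The posterior is an exponential family with natural parameter $\sqrt t\,Y/\sigma^2$. Thus $\partial A/\partial\xi_i=(\sqrt t/\sigma)T_i$, and Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\ip{U,T}=\sigma\,\E\big[t^{-1/2}\ip{U[\xi],A}\big].
\end{equation}

\emph{Step 2: rescaling the Gaussian matrix.} Let $P$ be the spectral projection of $M$ on the eigenvalues above $\kappa^2/w$. Its rank is at most $w/\kappa^2$, so
\[
\E\|PA\|_F^2\le\sigma^2\tr(P\Sigma)\le8w .
\]
Put $P'=I-P$ and $M'=P'MP'$, and define
\[
D=w^{-1/2}I+w^{1/2}M',\qquad Z=D^{-1/2}P'U[\xi]P'D^{-1/2}.
\]
Then $\|D\|_{\rm op}\le(1+\kappa^2)w^{-1/2}$ and $\tr(D\Sigma)\le2\sqrt w$. Since $P'D^{-1}P'\preceq\sqrt w\,I$, we have
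\[
\E Z^2\preceq\sqrt w\,D^{-1/2}M'D^{-1/2}.
\]
Consequently $\E Z^2\preceq I$ and $\tr\E Z^2\le w$. Lemma~\ref{lem:nck} now gives $\E\tr Z^{2j}\le(2j)^jw$. Take $j=\lceil3\log\kappa\rceil$ and $L=e\sqrt{2j}$, and let $Z_+$ be the positive part of $Z-LI$. Then
\[
\E\|Z_+\|_F^2\le L^{2-2j}\,\E\tr Z^{2j}\le L^2\kappa^{-6}w .
\]

\emph{Step 3: conclusion.} We have $\|A-P'AP'\|_F\le2\|PA\|_F$, $Z\preceq LI+Z_+$ and $A\succeq0$. Therefore
\[
\ip{U[\xi],A}\le2\|U[\xi]\|_F\|PA\|_F+L\tr(DA)+\|D\|_{\rm op}\|Z_+\|_F\|A\|_F .
\]
The right side is nonnegative. By Cauchy--Schwarz, its expectation is at most
\[
2\sqrt{8w}+2L\sqrt w+(1+\kappa^2)L\kappa^{-3}\sigma\sqrt w\le CL\sqrt w .
\]
Insert this in \eqref{eq:ibp}, use $t\ge1$, and take the supremum over $U$ and $x$ in \eqref{eq:split}. We obtain $B\le B/2+C\kappa\sqrt{\log\kappa}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:designs}]
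Normalization and isotropy are immediate for the trial and categorical designs. The coordinates of the interaction and factorial designs are distinct nontrivial characters. The subspace design is centered and isotropic because $O(m)$ acts irreducibly on traceless symmetric matrices.

\emph{Trial.} The vector $u$ satisfies \eqref{eq:sg} with constant $1$. Conditioning on $\epsilon$ and using $\|a\pm b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$ gives $\kappa^2=2$. The inner product $\ip{x,x'}$ equals $-1$ or $1+2\ip{u,u'}$, each with probability $1/2$. Hence $\mu_3=6m$ and $\mu_4\ge8\E\ip{u,u'}^4=24m^3/(m+2)$. Here $p=2m+1$.

\emph{Interactions.} Bonami's inequality for quadratic polynomials in signs gives $\|\ip{x,v}\|_{L^q}\le q-1$ for unit $v$. A product of three coordinates has nonzero mean exactly when the three pairs form a triangle. Thus $\mu_3=m(m-1)(m-2)$, and $p=\binom m2$.

\emph{Categories.} A unit projection $z$ of one block has mean $0$, variance $1$ and $|z|\le\sqrt d$. Therefore
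\[
\log\E e^{\lambda z}\le\min\big\{\tfrac12\lambda^2e^{|\lambda|\sqrt d},\ |\lambda|\sqrt d\big\}\le\frac{2\lambda^2d}{\log d},
\]
as one sees by splitting at $|\lambda|\sqrt d=\frac12\log d$. The inner product of two copies of a block is $d$ with probability $1/(d+1)$ and $-1$ otherwise. Its third moment is $d(d-1)$, and third moments add over the blocks.

\emph{Subspaces.} Here $p=m(m+1)/2-1$, and $r\le m/4$ for large $m$. We have $x=\lambda(\Pi-(r/m)I)$ with $\lambda^2=p/(r(1-r/m))\le m^2/r$. Let $A$ be traceless and symmetric, with $\|A\|_F=1$. For a fixed projection $\Pi_0$, the map $O\mapsto\tr(AO\Pi_0O^T)$ is $2$-Lipschitz. Lemma~\ref{lem:conc} gives $\|\ip{x,A}\|_{L^q}\le C\sqrt{qm/r}$, which is at most $Cq^{1/\alpha}$ for $q\ge m$.

For $q\le m$, realize $\Pi$ as the projection on the column space of a standard Gaussian $m\times r$ matrix $Y$. By rotation invariance, $\E[YY^T\mid\Pi]=m\Pi$. Jensen's and Bernstein's inequalities give
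\[
\|\ip{x,A}\|_{L^q}\le r^{-1/2}\|\tr(AYY^T)\|_{L^q}\le C(\sqrt q+q/\sqrt r)\le Cq^{1/\alpha}.
\]
The trilinear form $\tr(ABC)$ has squared Frobenius norm at most $m^3$, and $\tr x^3=\lambda^3r(1-r/m)(1-2r/m)$. Hence
\[
\mu_3\ge\frac{(\E\tr x^3)^2}{m^3}\ge\frac{p^3}{4rm^3}\gtrsim p^{1/2+1/\alpha}.
\]

\emph{Fractional factorial.} Lemma~\ref{lem:bourgain} and the triangle inequality give the $L^q$ bound. Each solution of $a+b+c=h$ gives an entry of $\E x^{\otimes3}$ equal to $1$, so $\mu_3\ge\ell^3/N$. Also $\mu_4\ge p^4\PP(x=x')\ge p^4/(4N)$. Finally, $p=3\ell$ and $N\le2\ell^{q/2}$.
\end{proof}

To obtain every large dimension, we take the largest available dimension not exceeding $p$ and append independent signs. This preserves normalization and $\mu_3$, and it does not decrease $\mu_4$. It also preserves \eqref{eq:sg}, and it changes $K$ by a bounded amount.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
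We use Corollary~\ref{cor:two}. For a skewed loss, $a_3\to h_2^2/2>0$. For a symmetric loss, $a_3=0$ and $a_4\to h_3^2/6>0$.

Let $x\in\mathcal L_q$, $j\in\{3,4\}$ and $q'=\min\{q,j\}$. Since $|\ip{x,x'}|\le p$, conditioning on $x'$ gives
\[
\mu_j/p^{j-1}\le p\,\E|\ip{x,x'}/p|^{q'}\le K^{q'}p^{1-q'/2}.
\]
This proves every upper bound except the one for a skewed loss on $\mathcal E_2$. There \eqref{eq:sg} holds with $\kappa\le CK$, and Theorem~\ref{thm:third} gives $\mu_3\le Cp$.

The lower bounds follow from Proposition~\ref{prop:designs}. For a skewed loss, use the factorial design when $q<3$, the interaction design when $q\ge3$ and for $\mathcal E_1$, and the trial design for $\mathcal E_2$. For a symmetric loss, use the factorial design when $q<4$ and the trial design otherwise. In both of these cases $\mu_4-3p^2\gtrsim\mu_4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
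We first bound $\mu_4$. If $z$ has variance $1$ and satisfies \eqref{eq:sg}, then
\[
\E z^4\le L^2+(\E z^8)^{1/2}\,\PP(|z|>L)^{1/2}\le L^2+C\kappa^4e^{-L^2/(4\kappa^2)}.
\]
Taking $L^2=16\kappa^2\log\kappa$ and conditioning on $x'$ gives
\begin{equation}\label{eq:mu4}
\mu_4\le C\kappa^2\log(\kappa)(1+s^2)p^2\qquad\text{for }x\in\mathcal S(\kappa,s).
\end{equation}
For $x\in\mathcal E_\alpha$ and unit $v$, we have $\|\ip{x,v}\|_{L^q}\le\min\{Kq^{1/\alpha},\sqrt p\}\le K^{\alpha/2}p^{1/2-\alpha/4}\sqrt q$. Hence $x\in\mathcal S(Cp^{1/2-\alpha/4},0)$. The upper bound follows from Corollary~\ref{cor:two}, Theorem~\ref{thm:third} and \eqref{eq:mu4}. The subspace design gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}(i)]
The vectors $\ols$ and $\pop/c_\Psi$ are bounded, so we may assume $s\le1$. Write $x=r\sqrt p\,u$, with $r\ge0$ and $\|u\|_2=1$. Then $\E r^2=1$ and $\E(r^2-1)^2\le s^2$.

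\emph{Direction.} Put $\bar z=\sqrt p\ip{u,\theta}$. Since $f$ is Lipschitz and $f(0)=0$, we have $|f(r\bar z)-r^2f(\bar z)|\le C|r^2-1||\bar z|$. Bessel's inequality and $\E_\theta\bar z^2=1$ give
\[
\E_\theta\big\|\ols-\E[r^2xf(\bar z)]\big\|_2^2\le Cs^2 .
\]
Proposition~\ref{prop:identity} with $W=r^3$ therefore gives $\gap(x)^2\le Cs^2+C\sup_kJ_k$. Let $\rho=\ip{u,u'}$, so that $rr'\rho=\ip{x,x'}/p$. By Bessel's inequality,
\[
J_1=\|\E[(r^2-1)x]\|_2^2\le s^2 .
\]
With $B=\E[rxx^T]$, Bessel's inequality applied to each column gives
\[
(p-1)J_2=\|B\|_F^2-(\tr B)^2/p\le\|B-I\|_F^2\le p\,\E[r^2(r-1)^2]\le ps^2 .
\]
Next, $(p-1)J_3=(p+2)\mu_3/p^2-3J_1$, so $J_3\le2\mu_3/p^2$. For the higher degrees, splitting at $rr'=1/4$ gives
\[
(rr')^3\rho^4\le4(rr'\rho)^4+(rr'\rho)^2\big(1_{r<1/2}+1_{r'<1/2}\big).
\]
By isotropy, $\E[(rr'\rho)^21_{r<1/2}]=\E[r^21_{r<1/2}]/p\le s^2/p$. Also $(\E r^3)^2\le\E r^4\le2$. Lemma~\ref{lem:geg} now gives $J_k\le C(\mu_4/p^3+s^2)$ for all $k\ge4$. Theorem~\ref{thm:third} and \eqref{eq:mu4} yield $\gap(x)\le C\varepsilon$.

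By Bessel's inequality, $\theta\mapsto\ols$ is bounded and $C$-Lipschitz, and hence so is $\Delta$. Put $\delta=\varepsilon+t$. Lemma~\ref{lem:conc} gives $\Delta(\theta)\le C\delta$ with probability at least $1-2e^{-pt^2/C}$.

\emph{Scale.} Suppose that $|\varphi(z)-\varphi(z')|\le L(1+|z|+|z'|)|z-z'|$. For random variables with second moment $1$, we then have $|\E\varphi(z)-\E\varphi(z')|\le3L\|z-z'\|_{L^2}$. In particular, $\theta\mapsto\E\varphi(\ip{x,\theta})$ is $3L$-Lipschitz. Its mean is $\E\varphi(r\zeta)$, with $r$ and $\zeta$ independent. We can write $g=r_0\zeta$, where $pr_0^2\sim\chi^2_p$ is independent of $\zeta$, and $\|r-r_0\|_{L^2}\le s+\sqrt{2/p}$. Thus, with probability at least $1-2e^{-pt^2/C}$,
\begin{equation}\label{eq:clt}
|\E\varphi(\ip{x,\theta})-\E\varphi(g)|\le CL\delta .
\end{equation}
Let $\psi_0=\psi(\tau^2)$. The choices $\varphi(z)=zf(z)$ and $\varphi(z)=\Psi''(\tau z)$ give $\ip{\theta,\ols}=\tau\psi_0+O(\delta)$ and $1/c_\Psi=\psi_0+O(\delta)$. Hence $\|\ols-\psi_0\pop\|_2\le C\delta$, and the first displayed claim follows.

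Finally, take $a=1\pm C_1\delta\in[1/2,2]$ and $c=a/\psi_0$. By \eqref{eq:clt} with $\varphi(z)=\Psi''(a\tau z)$, the left side of \eqref{eq:sls} equals $a\psi(a^2\tau^2)/\psi_0+O(\delta)$, with an implied constant independent of $C_1$. The function $a\psi(a^2\tau^2)=\E[g\Psi'(a\tau g)]/\tau$ has derivative $\E[g^2\Psi''(a\tau g)]$, which is bounded below on $[1/2,2]$. For large $C_1$, the two values of $c$ therefore enclose a root. This root has the stated accuracy.
\end{proof}

The next two proofs use one expansion. Let $u$ be uniform on the sphere of radius $\sqrt m$ in $\R^m$, and put $\phi(b,v)=\E f(b+\sqrt v\,u_1)$. For a regular loss, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\phi(b,v)=\phi(0,1)+(h_1+o(1))\,b+(h_2+o(1))\frac{v-1}2+O\big(b^2+(v-1)^2\big).
\end{equation}
The two coefficients are $\E f'(u_1)$ and $\E[u_1f'(u_1)]$, and the remainder is uniform in $m$.

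\begin{proof}[Proof of Theorem~\ref{thm:sg}(ii)]
If $\kappa$ exceeds a large constant, take the categorical design with $d=\lfloor\kappa^2\log(\kappa)/4\rfloor$. Then $\kappa\le d\le p$, so $4d/\log d\le\kappa^2$ and, after padding, $\mu_3\ge(d-1)p/2$. For bounded $\kappa$, take the trial design. In both cases $x\in\mathcal S(\kappa,0)$, and Corollary~\ref{cor:two} gives $\gap(x)\gtrsim\kappa\sqrt{\log(\kappa)/p}$.

Next take $x=(\epsilon,\sqrt{1+\gamma\epsilon}\,u)$ with $m=p-1$ and $\gamma=\min\{s,\gamma_0\}$, where $\gamma_0$ is a small constant. This design lies in $\mathcal S(2,s)$. With $v_\pm=(1\pm\gamma)(1-\theta_1^2)$, expansion \eqref{eq:taylor} gives
\[
\ols_1=\tfrac12\big[\phi(\theta_1,v_+)-\phi(-\theta_1,v_-)\big]=(h_2+o(1))\gamma/2+O(\gamma^2+|\theta_1|).
\]
Since $(P_\theta\ols)_1=\ols_1+O(|\theta_1|)$, we get $\gap(x)\ge s/C-C/\sqrt p$. One of the two designs has $\gap(x)\gtrsim\varepsilon$.
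\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For any vector $v$ we have $|(P_\theta v)_1|\le(1+\sqrt p|\theta_1|)\|v\|_\infty$. Hence
\begin{equation}\label{eq:sup}
\Delta_\infty(\theta)\ge\frac{|\ols_1-\theta_1\ip{\theta,\ols}|}{1+\sqrt p|\theta_1|}.
\end{equation}
For the trial design, write $\theta=(\theta_1,a,b)$. Conditioning on $\epsilon$ and using \eqref{eq:taylor} with $v_\pm=\|a\pm b\|_2^2$ gives
\[
\ols_1=(h_1+o(1))\theta_1+(h_2+o(1))\ip{a,b}+O(\theta_1^2+\ip{a,b}^2).
\]
For (i), choose the signs so that $\ip{a,b}$ tends to a small positive constant, and apply \eqref{eq:sup}.

For (ii), $\sqrt p(\theta_1,\ip{a,b})$ converges in law to $(g_1,g_2/\sqrt2)$, where $g_1,g_2$ are independent standard Gaussians. So $\sqrt p(\theta_1,\ols_1)$ converges to $(g_1,\,h_1g_1+h_2g_2/\sqrt2)$, which gives the sign probability. By \eqref{eq:clt}, $\ip{\theta,\ols}\to h_1$ in probability. Fatou's lemma and \eqref{eq:sup} give $\E_\theta\Delta_\infty\gtrsim p^{-1/2}$. The reverse bound follows from $\Delta_\infty\le\Delta$ and Theorem~\ref{thm:rates}.

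For (iii), we have $\mu_4\le81p^2$, so Corollary~\ref{cor:two} gives $\gap(x)^2\sim\sqrt2\,h_2^2\,p^{-1/2}$. Since $\Delta$ is $C$-Lipschitz, its variance is $O(1/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
Constants in this proof may depend on $k$.

\emph{Step 1: the designs.} Let $d=2k+3$, and split $\R^p$ into $d+1$ blocks of size $m$. Let $V=\one^\perp\subset\R^{d+1}$, with orthogonal projection $P_V$. Let $S$ be a symmetric operator on $V$ with $0\preceq S\preceq I/4$, extended by $S\one=0$. Take $\omega$ uniform on the unit sphere of $V$, and put $\xi=S^{1/2}\omega$. Given $\xi$, let the blocks of $x$ be independent, with laws $N(0,(1+\xi_j)I_m)$. We have $\E\xi=0$, $|\xi_j|\le1/2$ and $\sum_j\xi_j=0$. Hence $x$ is isotropic, it satisfies \eqref{eq:sg} with $\kappa^2=3/2$, and $\Var\|x\|_2^2\le9p/2$. So $x\in\mathcal S(2,3/\sqrt p)$.

Let $\beta$ have blocks $\beta_j$, and put $v=(\|\beta_j\|_2^2)_j$. By Stein's lemma given $\xi$, the $j$th block of $\E[x\Psi'(\ip{x,\beta})]$ is
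\begin{equation}\label{eq:grad}
\E\big[(1+\xi_j)\,\psi(\|\beta\|_2^2+\ip{v,\xi})\big]\,\beta_j .
\end{equation}
The law of $\ip{v,\xi}$ depends only on $v^TSv$. Moreover $\E[\xi\mid\ip{v,\xi}]=Sv\,\ip{v,\xi}/v^TSv$, read as $0$ if $Sv=0$. Thus the answer to a query at $\beta$ is a function of $\beta$, $\ols$ and the single product $Sv$.

\emph{Step 2: linearization.} Let $\varrho\in\R^{d+1}$ be the vector of block norms of $\pop$. By \eqref{eq:grad}, the blocks of $\ols$ have the same directions as those of $\pop$, and their norms are
\[
\Gamma_S(\varrho)_j=\varrho_j\,\E\Big[(1+\xi_j)\,\psi\Big(\sum_l(1+\xi_l)\varrho_l^2\Big)\Big].
\]
The map $\Gamma_S$ does not depend on $p$. Put $\varrho_0=\tau/\sqrt{d+1}$, $\psi_0=\psi(\tau^2)$ and $\psi_1=\psi'(\tau^2)$. Note that $\psi_1=h_3/(2\tau^3)\ne0$. Near $\varrho_0\one$, the map $\Gamma_S$ is smooth, with derivatives bounded uniformly in $S$. At $\varrho_0\one$, its value is $\Gamma_0=\varrho_0\psi_0\one$ and its Jacobian is
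\[
H_S=\psi_0I+2\varrho_0^2\psi_1\big(\one\one^T+S/d\big).
\]
The eigenvalues of $H_S$ lie between the positive numbers $\psi_0$ and $\psi_0+2\tau^2\psi_1=\E[g^2\Psi''(\tau g)]$. By the inverse function theorem, $\Gamma_S$ has a local inverse on a neighborhood of $\Gamma_0$ that does not depend on $S$. Uniformly in $S$ and in bounded $z$,
\begin{equation}\label{eq:lin}
\eta_S(z):=\sqrt p\,\big(\Gamma_S^{-1}(\Gamma_0+z/\sqrt p)-\varrho_0\one\big)=H_S^{-1}z+O(p^{-1/2}),
\end{equation}
and the Jacobian of $\eta_S$ is $H_S^{-1}+O(p^{-1/2})$.

\emph{Step 3: a change of prior.} Under the Gaussian prior, the block directions are independent of $\varrho$. The vector $\eta=\sqrt p(\varrho-\varrho_0\one)$ has independent coordinates distributed as $\tau(\chi_m-\sqrt m)$. By Stirling's formula, their density converges locally uniformly to that of $N(0,\tau^2/2)$.

Let $z$ be uniform on a unit ball in $\R^{d+1}$ whose center lies in $V$ and has norm $2$. The law of $\eta_S(z)$ has bounded density and bounded support, uniformly in $S$ and in large $p$. It is therefore at most a constant multiple of the law of $\eta$. So it suffices to prove the theorem for the prior in which $\eta=\eta_S(z)$.

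Under that prior, $\ols$ is determined by $z$ and the block directions, and it does not depend on $S$. Condition on these and on the randomness of the algorithm. Put $b=P_Vz$, so that $\|b\|_2\ge1$, and let $M$ be the restriction of $H_S$ to $V$. Let $\hat\varrho$ be the vector of block norms of $\hat\beta$, and put $\hat\eta=\sqrt p\,P_V\hat\varrho$. By \eqref{eq:lin},
\begin{equation}\label{eq:reduce}
\sqrt p\,\|\hat\beta-\pop\|_2\ge\|\hat\eta-P_V\eta\|_2\ge\frac{\|M\hat\eta-b\|_2}{\|M\|_{\rm op}}-O(p^{-1/2}).
\end{equation}

\emph{Step 4: the linear system.} Let $G$ be a matrix from the Gaussian orthogonal ensemble on $V$, with off-diagonal variance $1$. Choose $L$ with $\PP(\|G\|_{\rm op}\le L)\ge3/4$, and put $S=(I+G/L)/8$ on $V$. This operator is admissible when $\|G\|_{\rm op}\le L$. We have $M=\nu I+\gamma G$ for constants $\nu$ and $\gamma\ne0$.

By Step 1, the algorithm can be simulated with $k$ adaptive products with $G$. We run this simulation for every $G$, giving a fixed answer whenever a product is inconsistent with all admissible $S$. By Gram--Schmidt, we may take the queried vectors $q_1,\dots,q_k$ to be orthonormal. Add an orthonormal vector $q_{k+1}$ so that $\hat\eta$ lies in the span of $q_1,\dots,q_{k+1}$.

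Fix $i\le k+1$ and condition on $Gq_1,\dots,Gq_{i-1}$, which determine $q_i$. By orthogonal invariance and induction, the compression of $G$ to $\{q_1,\dots,q_{i-1}\}^\perp$ is still a Gaussian orthogonal ensemble. Since $2i<d$, we can choose a unit vector $e_i\in V$ orthogonal to
\[
b,\quad q_1,\dots,q_i,\quad Gq_1,\dots,Gq_{i-1}.
\]
Then $e_i^TGq_i$ is conditionally $N(0,1)$. The distance from $Mq_i$ to the span of $b,Mq_1,\dots,Mq_{i-1}$ is at least $|\gamma|\,|e_i^TGq_i|$. With probability at least $3/4$, all $k+1$ of these distances exceed $\delta=|\gamma|/(4k+4)$.

On this event, the parallelepiped spanned by $b,Mq_1,\dots,Mq_{k+1}$ has volume at least $\delta^{k+1}$. Computing the same volume with $b$ last gives
\[
\|M\hat\eta-b\|_2\ge\operatorname{dist}\big(b,\operatorname{span}\{Mq_1,\dots,Mq_{k+1}\}\big)\ge\big(\delta/\|M\|_{\rm op}\big)^{k+1}.
\]
Given $\|G\|_{\rm op}\le L$, the norm $\|M\|_{\rm op}$ is bounded and this event has probability at least $1/2$. By \eqref{eq:reduce}, the claim holds on average over admissible $S$, and hence for some admissible $S$.
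\end{proof}

\section{Auxiliary Lemmas}

This section collects the known results used above.

\begin{lemma}[\cite{Mul}]\label{lem:geg}
Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$ in $p$ variables. For unit $u$, the function $\theta\mapsto Q_k(\ip{u,\theta})$ is an eigenfunction of the spherical Laplacian with eigenvalue $-k(k+p-2)$, and
\begin{equation}\label{eq:add}
N_k\,\E_\theta\big[Q_k(\ip{u,\theta})Q_l(\ip{u',\theta})\big]=1_{k=l}\,Q_k(\ip{u,u'}).
\end{equation}
We have $|Q_k|\le1$ on $[-1,1]$, $Q_1(\rho)=\rho$, and
\[
Q_2=\frac{p\rho^2-1}{p-1},\qquad Q_3=\frac{(p+2)\rho^3-3\rho}{p-1},\qquad Q_4=\frac{(p+2)(p+4)\rho^4-6(p+2)\rho^2+3}{p^2-1}.
\]
For $k\ge4$ and $|\rho|\le1$, we have $|Q_k(\rho)|\le2\rho^4+6/(p^2-1)$.
\end{lemma}

\begin{proof}
Only the last bound needs an argument. Laplace's formula states that $Q_k(\rho)=\E(\rho+\mathrm i\sqrt{1-\rho^2}\,\omega_1)^k$, where $\omega$ is uniform on the unit sphere of $\R^{p-1}$. The base has modulus at most $1$. Hence $|Q_k(\rho)|\le\E(\rho^2+\omega_1^2)^2\le2\rho^4+2\E\omega_1^4$, and $\E\omega_1^4=3/(p^2-1)$.
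\end{proof}

\begin{lemma}[\cite{Eld}; Theorem 1 of \cite{EM}]\label{lem:eldan}
Let $x$ have covariance $\Sigma$. Let $Y=\sqrt t\,x+\sigma\xi$, where $t$ is uniform on $[1,2]$, $\xi\sim N(0,I)$, and $x,t,\xi$ are independent. Let $A=\Cov(x\mid Y,t)$, and let $H$ be the relative entropy of the conditional law of $x$ given $(Y,t)$ with respect to the law of $x$. Then
\[
\E A^2\preceq\sigma^2\Sigma,\qquad \E H\le\tfrac12\log\det(I+2\Sigma/\sigma^2)\le\tr(\Sigma)/\sigma^2 .
\]
\end{lemma}

\begin{lemma}[\cite{Buc}]\label{lem:nck}
Let $Z=\sum_i\xi_iB_i$, where the $B_i$ are symmetric matrices and the $\xi_i$ are independent standard Gaussians. Then $\E\tr Z^{2j}\le(2j-1)!!\,\tr[(\E Z^2)^j]$ for every integer $j\ge1$.
\end{lemma}

\begin{lemma}[\cite{Bou}]\label{lem:bourgain}
Let $q>2$. Among any $N$ orthonormal functions $\varphi_i$ bounded by $1$, there is a subfamily of size at least $N^{2/q}$ on which $\|\sum_ic_i\varphi_i\|_{L^q}\le C_q\|c\|_2$ for all coefficient vectors $c$. We call such a subfamily, and each of its subsets, a $\Lambda(q)$ set.
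\end{lemma}

\begin{lemma}[Chapter 5 of \cite{Ver}]\label{lem:conc}
Let $\varphi$ be a $1$-Lipschitz function on the unit sphere of $\R^m$, or on $SO(m)$ with the Frobenius metric. Under the uniform measure, $\PP(|\varphi-\E\varphi|>t)\le2e^{-mt^2/C}$ for all $t>0$, where $C$ is universal.
\end{lemma}

\end{document}
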